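# When Influence Diagram Evaluation Reduces to Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes the graphs on which exact evaluation of influence diagrams can be reduced to inference in Bayesian networks. We consider no-forgetting diagrams with a single value node and define a graph parameter κ, the reduction width. Given an inference oracle, a diagram of size N whose variables take at most q values can be evaluated in q^{O(κ)}N^{O(1)} steps. The width can be 2 even when decisions have arbitrarily many relevant parents and optimal actions are NP-hard to find.

Conversely, suppose that random and value nodes have boundedly many parents. Then every graph of width κ can encode, with frames of polynomial size, all instances of the NP^PP-complete problem E-MAJSAT up to size Ω(κ^{1/3}). Assuming that E-MAJSAT has no subexponential-size circuits with inference gates, a class of such graphs therefore has a quasi-polynomial reduction to inference if and only if its width is polylogarithmic.

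**Keywords:** Decision analysis, influence diagrams, Bayesian networks, inference, computational complexity.

## 1 Introduction

Influence diagrams (Howard and Matheson 1984) describe sequential decision problems compactly. Bayesian networks describe only the uncertain part of such problems, and much more effort has gone into algorithms for them. One would therefore like to evaluate an influence diagram by handing all the difficult work to a Bayesian network inference algorithm.

Reductions of this kind were given by Cooper (1988), Shachter and Peot (1992), and Zhang (1996, 1998). Zhang's method isolates an inference problem for each decision and tabulates the answer over the *relevant parents* of the decision. The work outside inference is thus exponential in the number of relevant parents. No efficient reduction is expected for all diagrams, since they include the PSPACE-hard partially observed Markov decision problems (Papadimitriou and Tsitsiklis 1987). This leaves the question of which diagrams do reduce to inference.

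We answer the question for no-forgetting diagrams with a single value node, which is the original form of the model. The answer is given by a graph parameter κ and has two parts.

First, diagrams of small width reduce to inference. They include those with few relevant parents, and also diagrams whose decision rules have exponentially large tables and are NP-hard to compute. The reduction never tabulates those rules. It uses a theorem of Toda and Watanabe (1992) to absorb whole sequences of maximizations into inference queries.

Second, large width is an obstacle on every graph in which random and value nodes have boundedly many parents. Such a graph can be given tables that encode E-MAJSAT. This problem is complete for NP^PP (Littman et al. 1998), the class for which MAP in Bayesian networks is also complete (Park and Darwiche 2004). If E-MAJSAT does not reduce to inference in subexponential time, even non-uniformly, the two parts match at the scale of quasi-polynomial time.

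Our work builds on Zhang's decomposition and on his quasi-Bayesian networks, whose tables need not sum to one. The main step of the converse shows that, once useless nodes are pruned, an ordinary diagram can imitate arbitrary unnormalized tables *on the same graph*.

Sections 2 and 3 give definitions and preparations. Section 4 defines the width and states the theorems, which are proved in Sections 5 and 6. Examples (Section 7), comparisons with earlier work (Section 8) and conclusions (Section 9) follow.

## 2 Influence diagrams

The *graph* G of an influence diagram is a directed acyclic graph with random nodes, decision nodes d₁, …, dₙ, and one value node v with no outgoing arcs. We write |G| for the number of nodes and π_x for the parents of x. Let O₀ = ∅ and O_j = π_{d_j} ∪ {d_j}. We require *no-forgetting*: O_j ⊆ π_{d_{j+1}} for j < n.

A *diagram* 𝒩 on G gives a finite frame to each random or decision node, a conditional probability table to each random node, and a value table f_v(π_v) to v. Tables are listed explicitly and have rational entries. We write N for the length of the description and q ≥ 2 for a bound on the frame sizes. In a *quasi-diagram*, the tables of random nodes may be arbitrary non-negative functions.

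### 2.1 Optimal policies

A *configuration* assigns values to all random and decision nodes. Its *weight* is the product of all the tables, including f_v. A *policy* specifies each decision as a function of its parents. The *total* of a policy is the sum of the weights of the configurations that agree with it. The value E[𝒩] is the largest total. For a diagram, this is the optimal expected value.

For j < n let I_j be the set of random nodes in O_{j+1} − O_j, and let Iₙ be the set of random nodes that are never observed. No-forgetting gives the familiar formula

$$E[\mathcal N]=\sum_{I_0}\max_{d_1}\sum_{I_1}\cdots\max_{d_n}\sum_{I_n}\text{weight}.\tag{1}$$

A policy may be too large to write down. To *evaluate* a diagram will therefore mean to compute E[𝒩] and, on request, the action of an optimal policy for given observations. Our lower bounds hold for computing E[𝒩] alone.

### 2.2 Reductions to inference

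An *inference oracle* returns exact marginal probabilities in any Bayesian network submitted to it. A *reduction* is an algorithm with such an oracle. Writing queries and reading answers count towards its running time. The oracle is polynomially equivalent to a #P oracle (Roth 1996). In particular, it can find witnesses for NP problems. We also use the following result.

**Fact** (Toda and Watanabe 1992). *For every language L in NP and polynomial p, the number of strings y of length p(|x|) with (x, y) ∈ L can be computed from x in polynomial time with a #P oracle.*

An instance of *E-MAJSAT* is a Boolean circuit Ψ(x, y) with gates of fan-in at most two. Its size is its number of inputs and gates. The question is whether some x makes Ψ true for more than half of all y. The characterization uses the following assumption.

**Hypothesis H.** *There is an ε > 0 such that, for all large m, every Boolean circuit with inference-oracle gates that decides the E-MAJSAT instances of size at most m has size at least 2^{m^ε}.*

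Some assumption is needed, because every diagram reduces to inference if P^{#P} = PSPACE.

## 3 Technical preparations

### 3.1 Downstream sets and pruning

From now on, a *child* always means a random or value child. The *family* of a random node, or of v, consists of the node and its parents. In the *moral graph*, two nodes are adjacent if they belong to a common family. Arcs into decisions play no part in it.

The following notions adapt those of Zhang (1996).

- The *downstream set* C_j is the connected component of v in the moral graph with O_j deleted.
- R_j ⊆ O_j is the set of neighbours of C_j.
- The *relevant parents* of d_j are the nodes of π_j^r = R_j − {d_j}.

Clearly C₀ ⊇ C₁ ⊇ … ⊇ Cₙ, and R_k ⊆ C_j ∪ R_j for k > j.

To *prune* a graph, we repeatedly delete a childless decision, or a childless random node that is not a relevant parent of any decision. The sets above are recomputed after each deletion, and ties are broken in a fixed way.

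**Proposition 1** *Pruning does not change the optimal expected value of a diagram.*

**Proof:** A childless decision occurs in no table. For a childless random node, it suffices to find an optimal policy that does not read it, since its table then sums to one.

We choose optimal rules backwards, so that the rule for d_k reads only π_k^r and is constant if d_k ∉ R_k. Suppose this has been done for all k > j, and regard those rules as tables. Each involves a single node or a subset of R_k ⊆ C_j ∪ R_j. Hence every table that meets C_j lies within C_j ∪ R_j. The conditional expectation of f_v given O_j therefore depends only on R_j, and the rule for d_j can be chosen as required. □

### 3.2 Stages

Let G be pruned. Let H_j be the set of random nodes in C_j, and put U_j = H_j − H_{j+1}. Sets with index n+1 are empty. The *stage* of a random or value node, and of its table, is the largest j such that its family meets C_j.

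**Proposition 2** *In a pruned graph:*

1. *C₀ contains all nodes. Every child of d_j lies in C_j. Hence d_j ∈ R_j, and d_k ∈ C_j for k > j.*
2. *If the family of a random node meets C_j, it meets H_j. If H_j is not empty, it is connected in the moral graph and meets the family of v.*
3. *The set π_{j+1}^r and the arguments of all tables of stage j lie in R_j ∪ U_j.*
4. *A random node of stage j outside O_j lies in H_j and has a child.*

**Proof:** (1) Starting at any node and repeatedly passing to a child, we arrive at v or at a relevant parent of some d_k. So C₀ contains all nodes. If we start at a child of d_j, the whole path lies outside O_j. Its last node is v or a neighbour of some C_k with k > j. Thus the path lies in C_j.

(2) Suppose the family of a random node c contains a decision d_k ∈ C_j. Then k > j and c ∈ H_k ⊆ H_j. This proves the first claim.

We next show, by backward induction on j, that H_j ∪ {v} is connected. Take a path in C_j from a random node to v. If it contains a decision, let d_k be the first one and x its predecessor. Then x equals or is adjacent to a child of d_k. That child lies in H_k ∪ {v}, which is connected by induction. Finally, the neighbours of v are pairwise adjacent, so deleting v preserves connectivity.

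(3) The nodes in question lie in R_j ∪ (C_j − C_{j+1}). The only possible decision in C_j − C_{j+1} is d_{j+1}. By item 1, it occurs in no table of stage j.

(4) The node belongs to a family that meets C_j, so it lies in H_j. If it had no child, it would be a relevant parent of some d_k with k > j. Its own family is then the only one containing it, and that family would meet C_k. This contradicts its stage. □

Let Φ_j be the product of the tables of stage j. Put V_{n+1} = 1 and

$$Q_j(R_j)=\sum_{U_j}\Phi_j\,V_{j+1},\qquad V_j(\pi^r_j)=\max_{d_j}Q_j(R_j).\tag{2}$$

The next proposition is a form of Zhang's decomposition theorem.

**Proposition 3** *If G is pruned and all tables are non-negative, then E[𝒩] = Q₀, and rules that maximize the Q_j are optimal.*

**Proof:** Let D_j be the set of random nodes outside O_j ∪ C_j, and let E_j = Σ_{D_j} Φ₀⋯Φ_{j−1}. This factor is non-negative and does not involve d_j. We claim that the part of (1) beginning with the sum over I_j equals E_jQ_j.

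By backward induction, that part is the sum of Φ₀⋯Φ_j V_{j+1} over I_j ∪ D_{j+1} = D_j ∪ U_j. The tables of stage below j do not involve U_j, and Φ_jV_{j+1} does not involve D_j. So the sum factors as claimed. □

## 4 The reduction width

Let G be pruned. The *stage graph* G_j has node set R_j ∪ U_j. Two nodes are adjacent in it if they occur together in a table of stage j. We need three notions.

Stage j is *k-simple* if there are a set P ⊆ U_j and a tree decomposition of G_j[U_j − P] such that:

- every bag has at most k nodes;
- every component of G_j[P] has at most k neighbours in G_j, and those in U_j lie in one bag.

Thus the difficult parts of the summation communicate with everything else through few nodes.

Stage j is *k-narrow* if some set of at most k nodes meets every path in G_j from R_j to π_{j+1}^r. Paths with one node are included. Stages 0 and n are always narrow, because R₀ and π_{n+1}^r are empty.

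For 1 ≤ i < j ≤ n, a *relay from i to j* is a sequence x₀, …, x_r with r ≥ 0 such that:

- x₀ is a random node outside O_i;
- each later term is a decision that has the preceding term as a relevant parent;
- x_r is a relevant parent of d_j.

A relay can deliver to d_j a random value that was unknown at d_i.

**Definition** The *reduction width* κ(G) is the least k ≥ 1 for which both of the following hold.

- **(K1)** Every stage is k-simple.
- **(K2)** Whenever 1 ≤ i < j ≤ n and none of the stages i, …, j−1 is k-narrow, there are at most k pairwise disjoint relays from i to j.

The width of an arbitrary graph is that of its pruned form.

If every decision has at most r relevant parents, then κ ≤ r+1. Indeed, every stage is narrow, and we may take P = U_j.

**Theorem 1** *With an inference oracle, a no-forgetting diagram with one value node and graph G can be evaluated in q^{O(κ(G))}N^{O(1)} steps.*

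**Theorem 2** *Let G be a no-forgetting graph with one value node, in which random and value nodes have at most Δ parents. Suppose κ(G) > 4m³. Then every E-MAJSAT instance of size at most m can be decided from the optimal expected values of two diagrams on G with frames of size |G|^{O(1)}. Apart from the two evaluations, this takes |G|^{O(Δ+1)} steps, given a certificate that depends only on G and m. The certificate can be found in polynomial time with an inference oracle.*

**Theorem 3** (The Characterization Theorem) *Assume Hypothesis H. Let 𝒢 be a class of no-forgetting graphs with one value node, in which random and value nodes have boundedly many parents. The following are equivalent.*

1. *Diagrams on graphs in 𝒢, with unrestricted frames, can be evaluated with an inference oracle in 2^{(log N)^{O(1)}} steps.*
2. *κ(G) ≤ (log |G|)^{O(1)} for G in 𝒢.*

## 5 Evaluating diagrams of small width

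This section proves Theorem 1. We prune the diagram, add a constant to f_v to make it non-negative, and scale every table to integers. The effect on E[𝒩] is known. All quantities below are then non-negative integers with N^{O(1)} bits.

Condition (K1) is in NP, and (K2) can be tested by network flow. So the oracle lets us find k = κ(G) and the sets that witness it. Call a running time *small* if it is q^{O(k)}N^{O(1)}.

### 5.1 Compiling a stage

**Lemma 1** *Let Z have at most k nodes, and let U ⊆ U_j − Z. Let Φ be a product of tables of stage j that involve only R_j ∪ Z ∪ U. After a small preprocessing time with the oracle, Σ_U Φ can be computed for any assignment to R_j ∪ Z in small time without the oracle.*

**Proof:** Let P witness that the stage is k-simple. A table that meets a component K of G_j[P] involves only K and its neighbours. For each K, multiply the factors of Φ that meet K and sum out K ∩ U. The result depends only on Z and the neighbours of K, hence on at most 2k nodes. We tabulate it with the oracle.

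Once R_j ∪ Z is fixed, the free arguments of each remaining factor lie in one bag. Variable elimination finishes the sum. □

Suppose stage j is not k-narrow, and let Y_j = π_{j+1}^r ∩ U_j. Each node of Y_j is a relay from j to j+1, so |Y_j| ≤ k. We have

$$Q_j=\sum_{Y_j}T_j\,V_{j+1},\qquad T_j(R_j,Y_j)=\sum_{U_j-Y_j}\Phi_j.\tag{3}$$

Suppose instead that stage j is k-narrow, with separating set Z_j. Call a node of G_j − Z_j *near* if it can be reached there from R_j − Z_j, and *far* otherwise. No table involves both kinds, and V_{j+1} involves no near node. Let Φ_j″ be the product of the tables that involve a far node, and Φ_j′ the product of the other tables of the stage. Then

$$Q_j=\sum_{Z_j\cap U_j}T_j\,W_j,\qquad T_j=\sum_{\text{near}\,\cap\,U_j}\Phi_j',\qquad W_j(Z_j)=\sum_{\text{far}}\Phi_j''\,V_{j+1}.\tag{4}$$

Lemma 1 applies to T_j in both cases. The table W_j has at most q^k entries. Taking Z₀ = ∅ gives W₀ = Q₀.

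### 5.2 Episodes

Let i−1 < j be consecutive narrow stages. We call d_i, …, d_j an *episode*. A *state* at l is an assignment to π_l^r.

**Lemma 2** *Given W_j and the compiled functions T_l, the statement V_i(s) ≥ θ has certificates that can be checked in small time without the oracle.*

**Proof:** A certificate lists, for each l from i to j, at most q^k states at l, with an action for each. The list at i must contain s. For l < j, the list at l+1 must contain every state that results from a listed state at l, its action, and an assignment to Y_l.

The checker evaluates (2), (3) and (4) on the listed states, using the listed actions in place of maximization. It accepts if the result at s is at least θ. Since the T_l are non-negative, that result is at most V_i(s).

It remains to show that optimal rules reach at most q^k states at each l > i when started from s. By (K2) and Menger's theorem, a set Z of at most k nodes meets all relays from i to l. Trace a node of π_l^r backwards through the relevant parents of decisions, stopping at Z or at O_i. We never reach a random node outside Z ∪ O_i, since this would give a relay that avoids Z. Any node of O_i that we reach lies in R_i, so it is fixed by s and the rule for d_i. Hence the state at l is determined by the values on Z. □

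### 5.3 An algorithm

Procedure REDUCE(𝒩)

1. Prune and rescale 𝒩, find k, and compile every T_j.
2. Compute Wₙ with the oracle.
3. **For** each episode d_i, …, d_j, from last to first, compute the table W_{i−1} from W_j as described below.
4. Undo the rescaling and shift in W₀, and return the result.

By (4), an entry of W_{i−1} is the number of triples (a, θ′, θ) such that a is an assignment to the far nodes, and θ′ and θ are integers with

$$1\le\theta'\le\Phi''_{i-1},\qquad 1\le\theta\le V_i.$$

Include the compiled tables and W_j in the input, and pad it to the running time of the checker. By Lemma 2, the condition on the triple then defines one fixed language in NP. The Fact of Section 2.2 gives the number of triples in small time.

There are at most (n+1)q^k entries in all, so the whole procedure takes small time. Afterwards any value V_l(s) can be found by binary search, because Lemma 2 also holds for a final segment of an episode. Equations (3) and (4) then give optimal actions. Together with Proposition 3, this proves Theorem 1. □

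## 6 Diagrams of large width

We may assume that G is pruned, since deleted nodes can be restored with one-element frames. We first show that diagrams on G can imitate quasi-diagrams, and that quasi-diagrams can impose constraints inside each R_j. We then use large width to lay out a circuit.

### 6.1 Branches

Suppose H_j is not empty. For each family F that meets C_j, choose a function χ_F of the nodes in F ∩ R_j. It must be non-negative unless F is the family of v.

To *add a branch at j*, we add a new symbol s to the frame of every node of H_j. The table of each such family F is extended as follows. It equals χ_F if all nodes of F ∩ H_j have value s. It equals 0 if some, but not all, have that value.

Configurations without s keep their weight. By Proposition 2(2), a configuration containing s has weight zero unless all of H_j has value s. In that case its weight is

$$\Phi_0\cdots\Phi_{j-1}\prod_F\chi_F.\tag{5}$$

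This weight does not depend on the decisions after d_j.

### 6.2 From quasi-diagrams to diagrams

A table can be normalized by sending its missing probability to a failure symbol. A node with a child can pass the failure on towards v. A childless observation cannot. We therefore make it optimal for a decision to quit whenever it observes a failure.

**Lemma 3** *Every quasi-diagram 𝒬 on a pruned graph G can be turned into a diagram 𝒩 on G with E[𝒩] = αE[𝒬] + β, where α > 0 and β are known. Each frame gains O(|G|²) values. The numbers have polynomial length, and the construction takes time polynomial in the sizes of its input and output.*

**Proof:** Scale the tables of random nodes into [0, 1]. For j = 0, …, n, we normalize the set K of random nodes of stage j, assuming that earlier stages are already normalized. Let B = K ∩ O_j. Let q bound the frame sizes after this step, and put ε = 1/(2q). Choose

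$$M\ge q^{|G|}\max|f_v|,\qquad M'>M\,q^{|G|}\varepsilon^{-|G|}.$$

We make three changes, omitting the first two if B is empty. If B is not empty, then j ≥ 1 and H_j is not empty.

1. Add a branch ★ at j, with χ = M for the family of v and χ = 1 elsewhere. For each b ∈ B, add a branch s_b at j, with χ = −M′ for the family of v, χ = 0 for the family of b, and χ = 1 elsewhere.
2. Give d_j a new action *quit*, on which every table containing d_j vanishes.
3. Give each c ∈ K a new value ⊥. If c ∈ B, the tables of its children read ⊥ as a fixed old value. If c ∉ B, they vanish when c = ⊥. Finally, multiply the table of each c ∈ K by ε and give ⊥ the remaining probability, which is at least 1/2.

The nodes of K are now normalized. Tables of earlier stages contain neither d_j nor a node of H_j, so they remain normalized.

Consider a configuration of nonzero weight. If d_j = *quit*, or if a node of K − B has value ⊥, then each child of that node must lie in K and have value ⊥. By Proposition 2(4), we can continue from child to child until we reach B. No descendant of d_j lies in B. Hence d_j does not quit in this configuration. Moreover, if ⊥ does not occur on B, it does not occur at all. If B is empty, the value has therefore just been multiplied by ε^{|K|}.

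Now let B be nonempty. Fix a policy and an assignment z to the random nodes outside H_j. These determine d₁, …, d_j. The sum of the weights over H_j is Φ₀⋯Φ_{j−1} · S(z), where the first factor is non-negative and does not involve d_j. If d_j quits, then S(z) = 0. Otherwise there are two cases.

- *No node of B has value ⊥.* The branches s_b contribute nothing, and S(z) = ε^{|K|}(S_old(z) + M). Here S_old(z) is the corresponding sum before the changes. By the choice of M, S(z) ≥ 0.
- *Some b ∈ B has value ⊥.* Setting all of H_j to s_b contributes at most −M′ε^{|K|}. Each of the at most q^{|G|} other assignments contributes at most M. By the choice of M′, S(z) < 0.

These conclusions hold whatever the later rules are. Since d_j observes B, it is optimal to quit exactly when ⊥ occurs on B. The total of such a policy is

$$\varepsilon^{|K|}\Big(\text{old total}+M\sum_z\Phi_0\cdots\Phi_{j-1}\Big),$$

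where z ranges over old values and the old total is that of the policy restricted to old values.

The tables in the last sum are normalized. Summing in reverse topological order shows that the sum is the product of the old frame sizes of the random nodes outside H_j whose stage is at least j. It does not depend on the policy. The value has thus undergone a known increasing affine change.

Each step adds at most |G|+2 values to a frame and polynomially many bits to the numbers. □

### 6.3 Forbidden pairs

Let Γ be obtained from the moral graph by deleting v and making each R_j a clique. A *forbidden pair* is an event {x = a, x′ = a′}, where x and x′ are equal or adjacent in Γ. Given a list of such pairs, the *constrained value* is defined like E, except that configurations containing a forbidden pair have weight zero.

**Lemma 4** *Consider a quasi-diagram on G with non-negative integer tables and a list of forbidden pairs. Its constrained value is the value of a quasi-diagram on G with frames of size O(|G|²q²) and numbers of polynomial length. The construction takes time polynomial in the sizes of its input and output.*

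**Proof:** A pair within one family is imposed by setting entries to zero. Assign each other pair to an index j with x, x′ ∈ R_j. The set H_j is not empty, since otherwise Proposition 2(2) would put R_j inside the family of v.

Give every decision an additional *stop* bit. Every table containing the decision vanishes when this bit is set. Let M exceed the sum of the weights of all configurations. For each pair assigned to j, add a branch at j with

$$\prod_F\chi_F=-M\,[x=a]\,[x'=a']\,[d_j\text{ does not stop}].$$

This is possible because each of x, x′ and d_j lies in a family that meets C_j. By (5), every configuration containing a new symbol has weight at most zero.

Given an old policy, extend it arbitrarily to the new values, and let d_j stop exactly when a pair assigned to j occurs. No branch then contributes, and the total equals the old constrained total.

Conversely, take any new policy. Suppose it agrees with a configuration of positive weight that contains a forbidden pair, assigned to j. In that configuration no decision stops and Φ₀⋯Φ_{j−1} ≥ 1. Replace the values on H_j by the symbol of the pair, and let the policy choose the later decisions. By (5), the resulting configuration has weight at most −M, so the total is negative.

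If there is no such configuration, the total is at most the constrained total of the policy restricted to old values. □

### 6.4 Webs

Two sets *touch* if they intersect or are joined by an edge of Γ. An *m-web at i* consists of connected sets A₁, …, A_m, B₁, …, B_m of Γ such that:

1. every A_t meets R_i and touches B_t;
2. the sets B_t touch pairwise;
3. every B_t lies in C_i and contains a random node that is a parent of every decision in B_t;
4. no node lies in more than 2 + 2 log₂|G| of the sets.

The next lemma uses the splitting argument of Robertson and Seymour (1995). Call D ⊆ U_i *well linked* if any two disjoint subsets X, X′ ⊆ D of equal size are joined by |X| disjoint paths in G_i[U_i]. Call D *anchored* if it is joined to R_i by |D| disjoint paths in G_i. Both properties pass to subsets.

**Lemma 5** *Let K ≥ 1. If U_i has no well-linked anchored set of size K, then stage i is 2K-simple.*

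**Proof:** Consider disjoint sets W, D ⊆ U_i such that |D| ≤ K and D contains all neighbours of W in U_i − W. We construct P ⊆ W and a tree decomposition on (W − P) ∪ D that meet the requirements of 2K-simplicity and have D inside a bag. The lemma is the case W = U_i, D = ∅.

We use induction on 2|W| + |D|. If W is empty, one bag suffices. If |D| < K, we move a node from W to D. Otherwise |D| = K, and Menger's theorem gives one of two cases.

*D is not anchored.* Some Z with |Z| < K separates D from R_i in G_i. Put into P all nodes of W that can be reached from D − Z in G_i − Z. The neighbours of this set lie in D ∪ Z. Apply induction to the rest of W − Z, with boundary Z ∩ (W ∪ D).

*D is not well linked.* There are disjoint X, X′ ⊆ D of equal size, and a set Z with |Z| < |X| that separates them in G_i[U_i]. Let L₁ be the set reachable there from X − Z without meeting Z, and let L₂ = U_i − L₁ − Z. For t = 1, 2, apply induction to W ∩ L_t with boundary

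$$(D\cap L_t)\cup\big(Z\cap(W\cup D)\big).$$

Both boundaries have fewer than K nodes, since L₁ misses X′ and L₂ misses X.

In either case, attach the bags containing the new boundaries to a root bag D ∪ (Z ∩ W). □

**Lemma 6** *If κ(G) > 4m³, then G has an m-web at some i ≥ 1.*

**Proof:** One of (K1) and (K2) fails for k = 4m³.

Suppose (K2) fails for i < j. Take m disjoint relays from i to j as the sets B_t. They are connected in Γ, satisfy condition 3, and meet the clique R_j. No set of k nodes separates R_i from R_j in Γ. Indeed, each intervening stage has a path that avoids the set, and the cliques R_l join these paths. Menger's theorem gives m disjoint paths from R_i to R_j, which we take as the sets A_t.

Suppose instead that stage i is not k-simple. Then i ≥ 1, since stage 0 is simple with P = U₀. Let s be the least power of two with s ≥ m². By Lemma 5, there is a well-linked anchored set D of size ms.

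Begin with one cluster for each member of D. In each round, choose one member from every cluster, split the chosen nodes into two halves, and join the halves by disjoint paths. Merge each path with the two clusters whose chosen members it joins. After log₂ s rounds there are m connected clusters, each with s members of its own. No node lies in more than 1 + log₂ s clusters.

The members of any two clusters are joined by s disjoint paths in G_i[U_i]. For each pair of clusters, choose one such path independently and uniformly. There are at most m²/2 pairs, so a given node lies on r or more chosen paths with probability at most (m²/(2s))^r ≤ 2^{−r}. By a union bound, some choice puts every node on at most log₂|G| of these paths.

Add each chosen path to one of its two clusters, and call the resulting sets B_t. They consist of random nodes of C_i. Since D is anchored, there are disjoint paths A_t from a member of each cluster to R_i. □

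### 6.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2:** The certificate is an m-web at i. It can be checked in polynomial time, so the oracle can find one.

Let Ψ(x, y) have at most m inputs and gates, numbered by t, and let y have p bits. We introduce the following variables, each *carried* by a connected set of Γ.

- Each input or gate t has a variable u_t, carried by B_t. For an input it is a bit. For a gate it is a row of the gate's truth table.
- Each input t belonging to x also has a bit x_t, carried by A_t.
- A bit b is carried by {d_i} ∪ H_i, which is connected by Proposition 2.

The frame of a node is the product of the ranges of the variables it carries. By condition 4, it has size |G|^{O(1)}.

We use forbidden pairs to require that adjacent copies of a variable agree, that u_t = x_t for the inputs in x, and that the variables u_t agree along the wires of Ψ. Conditions 1 and 2 make this possible. The permitted configurations then correspond exactly to the triples (x, b, y).

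By condition 3, some random node carries both b and the variable of the output gate. Let its table be 1 if b = 0, and twice the output if b = 1. All other tables are 1. Summing over y gives 2^p for b = 0 and 2c(x) for b = 1, where c(x) is the number of y that satisfy Ψ(x, y).

By conditions 1 and 3, every variable carried by a decision after d_i is also carried by one of its parents. These decisions can therefore agree with all permitted configurations at once. Since weights are non-negative, it is optimal for them to do so.

Agreement with the rules for d₁, …, d_i depends only on (x, b). The parents of d_i carry only bits of x, so each x agrees with at most one b. Let X be the set of x that agree with some b. Every bit of x is carried in O_i. Distinct members of X therefore give distinct observations at d_i, and b can be chosen separately for each of them. The constrained value is thus

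$$\max_X\sum_{x\in X}\max\{2^p,\;2c(x)\},\tag{6}$$

where X ranges over the sets that arise from policies.

Let μ be the largest size of such a set. Flipping a bit x_t on all its carriers maps policies to policies. Hence every x belongs to such a set of size μ. It follows that (6) exceeds μ2^p exactly when Ψ is a positive instance. The same construction with the output replaced by zero has constrained value μ2^p.

Lemmas 4 and 3 turn the two constructions into diagrams on G, and their values determine the two constrained values. The frames have size |G|^{O(1)}, so the tables have size |G|^{O(Δ+1)}. □

**Proof of Theorem 3:** Statement 2 implies statement 1 by Theorem 1.

Conversely, suppose there is a reduction with running time 2^{O((log N)^c)}, where c ≥ 1. For G in 𝒢, take the largest m with 4m³ < κ(G). Build G and its web into the algorithm of Theorem 2, and use the reduction for the two evaluations. This gives a circuit with inference gates, of size 2^{O((log |G|)^c)}, for the E-MAJSAT instances of size at most m.

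By Hypothesis H, either m is below a fixed constant or m^ε = O((log |G|)^c). Since κ(G) ≤ 4(m+1)³, statement 2 follows. □

For explicit families of large width, a standard assumption suffices.

**Corollary 1** *Let G¹, G², … satisfy the structural assumptions of Theorem 3. Suppose that Gʳ can be constructed in time polynomial in r, and that κ(Gʳ) ≥ r^δ for some δ > 0. If evaluation on these graphs reduces to inference in polynomial time, then NP^PP = P^PP.*

**Proof:** Given an instance of size m, choose r polynomial in m with r^δ > 4m³. Theorem 2 then places E-MAJSAT in P^{#P} = P^PP. □

## 7 Examples

**Observing first and deciding afterwards.** Let x₁, …, x_r form an arbitrary Bayesian network, and let all of them be observed before the decisions d₁, …, d_r. Let h₁ → h₂ → … → v be a chain of unobserved random nodes ending at v. Each h_t has up to three further parents among the observations and decisions, and each observation and decision is used.

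The chain can evaluate a 3-CNF formula. The optimal expected value is then the probability that the observations leave the formula satisfiable. The last decision has 2r−1 relevant parents, and finding optimal actions is NP-hard. However, there are no relays, and the hidden part of the last stage is a path. So κ ≤ 2, and evaluation reduces to inference in polynomial time.

The width stays at most 2 if the chain passes through an arbitrary hidden network before reaching v, provided that the network has no other parents. We simply put that network in P.

**Two decisions on a polytree.** Let independent roots x₁, …, x_r be observed before d₁. Let independent roots y₁, …, y_r be observed between d₁ and d₂. Let each of these 2r+2 nodes be the additional parent of its own node in a hidden chain leading to v.

Without the arcs into decisions, this graph is a polytree, so inference in it is easy. But R₁ and π₂^r share r+1 nodes, and the y_t are r disjoint relays. Hence κ ≥ r. By Corollary 1, even an oracle for inference in arbitrary networks does not permit polynomial-time evaluation, unless NP^PP = P^PP.

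## 8 Comparisons with existing results

The reductions of Cooper (1988), Shachter and Peot (1992) and Zhang (1996, 1998) are exponential in the number of observations on which a rule is tabulated. So are the direct methods of Shenoy (1992) and Jensen et al. (1994). Removing unnecessary informational arcs (Lauritzen and Nilsson 2001) does not help in the first example above, whereas Theorem 1 gives a polynomial reduction. The queries of REDUCE concern auxiliary networks and not subnetworks of the diagram, and we do not claim that the procedure is practical.

That a #P oracle can sum the optima of an NP optimization problem follows directly from Toda and Watanabe (1992). What is new here is the graphical condition under which evaluation can be arranged in this form, and the proof of its converse.

The hardness results of Papadimitriou and Tsitsiklis (1987), Park and Darwiche (2004) and Mauá et al. (2013) use particular constructions. Theorem 2 applies to every graph of large width with boundedly many parents per table. In this respect it resembles results on the necessity of small treewidth for inference (Chandrasekaran et al. 2008, Kwisthout et al. 2010). Those results concern the cost of inference, whereas ours concern the cost that remains when inference is free.

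Several ingredients have precedents. Laying out constraints on overlapping connected sets follows Marx (2010). Well-linked anchored sets are close to the linked matchings that Dell et al. (2019) use for counting answers to queries. Van Merwijk et al. (2022) force decisions to pass on information in order to prove a criterion for value of information. Enforcing honest reports through payoffs and random checks is the idea behind rational proofs (Azar and Micali 2012). Lemmas 3 and 4 enforce such reports exactly, on a prescribed graph, with frames of polynomial size.

## 9 Conclusions

For no-forgetting diagrams with one value node, evaluation reduces to inference at a cost exponential only in the reduction width. When random and value nodes have boundedly many parents, large width always permits an encoding of E-MAJSAT. Under Hypothesis H, polylogarithmic width is then necessary and sufficient for a quasi-polynomial reduction.

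Two questions remain open. We have not located the exact boundary for polynomial time. We have also not characterized diagrams with several value nodes. Their value nodes can be merged into one, but merging changes the graph and may hide separability that a reduction could use.
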